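# Budgeted Continuous–Armed Bandits with Non–Convex Stopping Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a budgeted bandit problem each pull has a cost, and the process ends when the budget is exhausted. The existing theory covers one cost, or several costs under convex constraints. It does not cover volume discounts or resources sold in lots, where an exploratory pull may fit no good way of spending the remaining budget. In this paper, we study Lipschitz rewards and vector costs over a compact doubling space of arms, with mean costs bounded away from zero, under an arbitrary known monotone stopping rule of scale $B$. We provide an algorithm, named L–Zoom, which also certifies its own loss, and we bound its regret by an explicit complexity of the instance. With Bernoulli rewards bounded away from 0 and 1, a lower bound of the same form holds on each instance, up to an additive $\sqrt B$, for every certifying policy. The two bounds differ by constants and by a factor $O(\ln^2B)$ in the amount of exploration they charge for. We also determine, up to a logarithmic factor, the minimax regret of every stopping rule over $d$–dimensional arm spaces of diameter at least 2. It is $\inf_s\{B(sB)^{-1/(d+2)}+\omega(s)\}$, where $\omega$ is a modulus of non–convexity of the rule. Finally, we evaluate specific rules. With finitely many arms and two resources sold in lots of size $B^{3/4}$, the minimax regret is $\tilde\Theta(B^{7/12})$ if the two prices are equal and $\tilde\Theta(B^{5/8})$ if their ratio is $\sqrt2$.

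## 1 Introduction

In a Budgeted Multi–Armed Bandit problem [8], a *learner* repeatedly selects an *arm*, gains a random reward and pays a random cost, until her budget runs out. Trovò, Paladino, Restelli and Gatti [15] introduced the version with a continuum of arms, the *Budgeted Continuous–Armed Bandit* (BCAB). Their B–Zoom algorithm has regret $\tilde O(B^{\frac{d+1}{d+2}})$, where $d$ is the zooming dimension. The first question they leave open concerns vector costs, with a stopping round determined by some combination of the components.

In applications, this combination is often not convex. Advertising platforms grant volume discounts, and computing capacity is rented in indivisible units. This changes the nature of exploration. Under a convex constraint, any mixture of good ways of spending the budget is good, so testing a nearly optimal arm is nearly free. Without convexity, two plans may both be optimal while every mixture of them is poor. The price of a pull then depends on what the learner does afterwards, and it is not a sum of per–round gaps.

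**Related works** Bandits with Knapsacks [3] handle several linear constraints, and [1] extends the theory to convex constraints and concave objectives. Bounds in terms of a Lagrangian gap are given in [13], and other non–cumulative objectives are studied in [6]. Regret of order $T^{2/3}$ over $T$ rounds is known for some particular non–concave problems with finitely many arms: the mean–variance criterion [16], the largest total reward of an arm [11], and exposure constraints [4]. We are not aware of published results for general stopping rules.

Without budgets, adaptive discretization is due to [5, 10], and finer instance–dependent bounds appear in [12, 14]. We take from [2] the idea of measuring the difficulty of a single instance through error certificates. Our notion of gap is related to the BalancedExploration algorithm of [3], which looks at the largest weight an arm has in a plausibly optimal mixture.

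**Original contributions** We assume Lipschitz means over a compact doubling space and a known monotone stopping rule. The rule must satisfy a regularity condition, which is automatic when all mean costs are bounded away from zero.

- We define a complexity $\rho_\kappa$ of an instance, where $\kappa$ is an intensity of exploration. L–Zoom attains and certifies a loss $O(\rho_\kappa)$ with $\kappa=O(\ln^2B)$ (Theorem 1).
- For Bernoulli rewards with means in $[\frac14,\frac34]$, a policy whose certificate remains valid under local perturbations cannot certify less than $\Omega(\rho_\kappa)-\sqrt B$, with $\kappa$ a constant (Theorem 2).
- We bound the regret of L–Zoom in terms of a zooming dimension and a modulus of non–convexity (Theorem 3). On $d$–dimensional spaces of diameter at least 2, this bound is minimax optimal for every stopping rule, up to a logarithmic factor (Theorem 4).

## 2 Problem formulation

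The arms form a compact metric space $(\mathcal A,D)$. It is *doubling*: each ball is covered by a bounded number of balls of half its radius. We write $\|\cdot\|$ for the maximum norm, and inequalities between vectors are componentwise.

At round $t$ the learner pulls an arm $x_t$. She observes a reward $r_t\in[0,1]$ and a cost $\mathbf c_t\in[0,1]^m$, drawn afresh from a distribution with mean $\mu(x_t)=(\mu_r(x_t),\mu_c(x_t))$. The function $\mu$ is 1–Lipschitz; any other known constant can be absorbed into $D$. Mean costs lie in a known compact convex set $\mathcal C\subseteq[0,1]^m$ whose elements have norm at least $\lambda>0$. Let $\Gamma$ be the cone generated by $\mathcal C$.

A *stopping region* is a closed set $\mathcal K\subseteq\mathbb R^m_+$ such that $0\le y'\le y\in\mathcal K$ implies $y'\in\mathcal K$. It is known to the learner. The process stops at the first round $\tau$ with $\sum_{t\le\tau}\mathbf c_t\notin\mathcal K$, and the learner gains $\sum_{t<\tau}r_t$. Let $\mathcal K_0=\mathcal K\cap\Gamma$. Given a scale $B$, the *charge* of a cost vector $y$ is

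$$g(y)=\inf\{\theta>0: By/\theta\in\mathcal K\}.$$

The function $g$ is monotone and positively homogeneous, and $\mathcal K=\{g\le B\}$. The shape of $\mathcal K$ may depend on $B$ in any way.

**Assumption 1.** *For all $y\in\Gamma$ and $y'\in\mathbb R_+^m$, we have $g(y)\ge\|y\|$ and $|g(y)-g(y')|\le\Lambda\|y-y'\|$.*

Under the vector version of the hypothesis made in [15], this does not restrict the shape of $\mathcal K$.

**Lemma 1.** *Let $\mathcal C\subseteq[\lambda,1]^m$ and $0<B_{\mathcal K}:=\max_{y\in\mathcal K_0}\|y\|\le B$. Then Assumption 1 holds with $\Lambda=B/(\lambda^2B_{\mathcal K})$.*

*Proof.* The first inequality follows from $B_{\mathcal K}\le B$. Every $y\in\Gamma$ satisfies $y\ge\lambda\|y\|(1,\dots,1)$. Hence $\lambda B_{\mathcal K}(1,\dots,1)\in\mathcal K$ and $g(y')\le B\|y'\|/(\lambda B_{\mathcal K})$, which settles the case $y=0$. Otherwise, let $\theta=\|y-y'\|/(\lambda\|y\|)$. Then $(1-\theta)y\le y'\le(1+\theta)y$, so $|g(y')-g(y)|\le\theta g(y)\le\Lambda\|y-y'\|$. □

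The *regret* of a policy is

$$\mathcal R(B)=\mathrm{OPT}-\mathbb E\Big[\sum_{t<\tau}r_t\Big],$$

where OPT is the supremum of the expected gain over the policies that know the distributions. Let

$$\mu^*=\max_p\frac{\mu_r(p)}{g(\mu_c(p))}\le\frac1\lambda ,$$

where $p$ ranges over finitely supported distributions on $\mathcal A$ and $\mu$ is extended linearly. Lemma 3 shows that $\mathrm{OPT}=\mu^*B+O(\sqrt B)$. The *realized loss* is $\mathcal L=\mu^*B-\sum_{t<\tau}r_t$. A *certificate* is a number $\hat R\ge0$ output by the policy when the process stops. It is *$\delta$–valid* on an instance if $\mathbb P(\mathcal L>\hat R)\le\delta$.

Assumption 1 is in force throughout. We denote by $C$ and $c$ positive constants, which may change from line to line. They depend only on $m,\lambda,\Lambda$ and the arm space, and never on $\mathcal K$, $B$ or the instance. All statements assume $B\ge C$.

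## 3 The proposed method

We first define the quantities on which L–Zoom is based and describe the algorithm. We then analyze it on each instance and in the worst case.

### 3.1 The L–Zoom algorithm

A *plan* $z$ is a finitely supported nonnegative measure on $\mathcal A$, where $z(x)$ represents a number of pulls of $x$. We write $|z|$ for its mass and $\mu(z)=\sum_xz(x)\mu(x)$. Its *value* is

$$F(z)=\mu_r(z)-\tfrac2\lambda\big(g(\mu_c(z))-B\big)^+ .$$

Since $\mu_r(z)\le\mu^*g(\mu_c(z))$, we have $\max_zF(z)=\mu^*B$.

**Definition 1.** *The* loss *of a plan $z$ and the* waste *of a plan $n$ are*

$$\ell(z)=\max_{z'}F(z')-F(z),\qquad W(n)=\inf_{z\ge n}\ell(z).$$

*For $R\in[\sqrt B,B]$, the* gap *of an arm $x$ at level $R$ is*

$$\Delta_R(x)=\inf_{z:\,z(x)>0}\frac{\ell(z)+R}{z(x)}.$$

The waste is the loss that becomes unavoidable once the pulls $n$ have been made. The gap is the increase in the reward of $x$ that would allow a plan to beat the present optimum by $R$.

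Let $L_0=1+2\Lambda/\lambda\ge3$. Then $F$ and $\ell$ are $L_0$–Lipschitz functions of $\mu(z)$. Moreover, since $g(\mu_c(z))\ge\lambda|z|$,

$$\mu_r(z)\ge\mu^*B-\ell(z),\qquad g(\mu_c(z))\le B+\lambda\ell(z),\qquad |z|\le B/\lambda+\ell(z).\tag{1}$$

**Lemma 2.** *For $\sqrt B\le R\le R'\le B$:*

1. *$\lambda R/B\le\Delta_R\le L_0$ and $\Delta_R\le\Delta_{R'}\le(R'/R)\Delta_R$;*
2. *$\Delta_R$ is $L_0$–Lipschitz;*
3. *every plan satisfies $\sum_xz(x)\Delta_R(x)\le(m+1)(\ell(z)+R)$.*

*Proof.* The first lower bound follows from (1). The bound $L_0$ follows by placing a mass tending to infinity on $x$. The comparison between levels is immediate. For item 2, moving the mass $z(x)$ from $x$ to $y$ changes the loss by at most $L_0z(x)D(x,y)$.

For item 3, consider the plans $z'$ supported within the support of $z$ such that $\mu(z')=\mu(z)$. They form a bounded polytope, and they all have loss $\ell(z)$. The linear function $\sum_xz'(x)\Delta_R(x)$ is maximized at a vertex, which has at most $m+1$ atoms. By the definition of the gap, each atom contributes at most $\ell(z)+R$. □

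Let $f$ be a function on $\mathcal A$ with positive infimum. An *$f$–net* is a maximal set of arms in which distinct points satisfy $D(x,y)>f(x)+f(y)$. It is finite. Every arm $y$ has a *representative* $x$ in the net, with $D(x,y)\le f(x)+f(y)$. Let $\epsilon_0=1/(4L_0)$. If $f\le\epsilon\Delta_R$ with $\epsilon\le\epsilon_0$, item 2 of Lemma 2 gives

$$\tfrac12\le\frac{\Delta_R(x)}{\Delta_R(y)}\le2,\qquad D(x,y)\le3\epsilon\min\{\Delta_R(x),\Delta_R(y)\}.\tag{2}$$

**Definition 2.** *For each $R$, fix any $\epsilon_0\Delta_R$–net $\mathcal N_R$. Let $\nu_R$ be the plan with mass $\Delta_R(x)^{-2}$ on each $x\in\mathcal N_R$. The* complexity *of the instance at intensity $\kappa$ is*

$$\rho_\kappa=\inf_{\sqrt B\le R\le B}\big\{R+W(\kappa\nu_R)\big\}.$$

The plan $\nu_R$ is the exploration needed to rule out an improvement of $R$. The complexity balances $R$ against the waste caused by this exploration.

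L–Zoom is presented in Algorithm 1. It keeps an estimate $\hat\mu:\mathcal A\to[0,1]\times\mathcal C$ that takes finitely many values. We denote by $\hat F,\hat\ell,\hat W,\hat\Delta_R$ the quantities above computed from $\hat\mu$. Before each batch of exploration, the algorithm *looks ahead* to check that the batch can be completed to a good plan.

---

**Algorithm 1** The L–Zoom Algorithm

**Input:** $\mathcal A,\mathcal C,\mathcal K,B,\lambda,\Lambda$, confidence $\delta$

Set $\eta=1/(40(m+1)L_0)$, $A=8+4(m+1)L_0$, $f_0\equiv\lambda$, $n=0$.

**for** $j=0,1,\dots$ **while** $R_j:=2^{-j}B\ge\sqrt B$ **do**

1. Choose an $\eta f_j$–net $X_j$. Let $n_j(x)=\lceil2\ln B/(\eta f_j(x))^2\rceil$ for $x\in X_j$.
2. If $j\ge1$ and either $|n+n_j|>B/(2\Lambda)$ or $\hat W(n+n_j)>AR_j$, leave the loop.
3. Pull each $x\in X_j$ exactly $n_j(x)$ times. Set $n\leftarrow n+n_j$ and $\bar R\leftarrow R_j$.
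4. For each arm $y$, take the empirical mean, in this batch, of its representative in $X_j$. Let $\hat\mu(y)$ be a nearest point to it in $[0,1]\times\mathcal C$.
5. Set $f_{j+1}=\hat\Delta_{R_j}/4$.

**end for**

Choose a plan $z\ge n$ with $\hat\ell(z)\le\hat W(n)+\bar R$, and write $z=n+Tq$ with $q$ a distribution.

Draw arms independently from $q$ until the process stops.

**Output:** $\hat R=C_1\bar R/\delta$, where $C_1$ is a large constant.

---

Phase 0 uses $O(\ln B)$ pulls, so $|n|\le B/(2\Lambda)$ at all times. Hence the process never stops during the loop. The algorithm solves non–convex optimization problems over plans, and we make no claim about its running time.

### 3.2 Theoretical analysis

We first relate policies to plans. Suppose that a policy selects a finitely supported distribution $p_t$ and then draws $x_t\sim p_t$. Every policy has this form, with $p_t$ the point mass at $x_t$. Let $z^t=\sum_{i\le t}p_i$.

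**Lemma 3.** *For every policy, $\mathbb E|g(\mu_c(z^\tau))-B|\le C\sqrt B$ and $\mathbb E|\mathcal L-\ell(z^\tau)|\le C\sqrt B$. Moreover, $|\mathrm{OPT}-\mu^*B|\le C\sqrt B$. The Lipschitz continuity of $\mu$ is needed only to ensure that $\mu^*$ is attained.*

*Proof.* The process $M_t=\sum_{i\le t}(r_i,\mathbf c_i)-\mu(z^t)$ is a martingale. For $t<\tau$ we have $\lambda t\le g(\mu_c(z^t))\le B+\Lambda\|M_t\|$. With $\sigma=\min\{\tau,k\}$, Doob's inequality gives $\mathbb E\max_{t\le\sigma}\|M_t\|^2\le(m+1)\mathbb E\sigma$. Thus

$$\lambda(\mathbb E\sigma-1)\le B+\Lambda\sqrt{(m+1)\mathbb E\sigma}.$$

Letting $k\to\infty$, we get $\mathbb E\tau\le CB$ and $\mathbb EM^*\le C\sqrt B$, where $M^*=\max_{t\le\tau}\|M_t\|$.

The cumulative cost is in $\mathcal K$ at round $\tau-1$ and outside it at round $\tau$. Therefore $|g(\mu_c(z^\tau))-B|\le\Lambda(M^*+1)$. Also, $|\sum_{t<\tau}r_t-\mu_r(z^\tau)|\le M^*+1$. This proves the first two claims.

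Since $\ell\ge0$, we get $\mathrm{OPT}\le\mu^*B+C\sqrt B$. Always playing a distribution that attains $\mu^*$ gives $\ell(z^\tau)\le C|g(\mu_c(z^\tau))-B|$, and hence the reverse inequality. □

Next, estimating each arm to within a fraction of its gap is enough to evaluate all plans at once.

**Lemma 4.** *If $\|\hat\mu(x)-\mu(x)\|\le10\eta\Delta_R(x)$ for all $x$, then $\hat\ell+R$, $\hat W+R$ and $\hat\Delta_R$ are within a factor 2 of $\ell+R$, $W+R$ and $\Delta_R$, respectively.*

*Proof.* By item 3 of Lemma 2, $|\hat F(z)-F(z)|\le(\ell(z)+R)/4$ for every $z$. Hence $|\max\hat F-\max F|\le R/4$, and $|\hat\ell(z)-\ell(z)|\le(\ell(z)+R)/2$. The claims on $W$ and $\Delta_R$ follow by taking infima. □

**Theorem 1.** *There is $\kappa_B\le C\ln^2B$, independent of the instance, such that the regret of L–Zoom satisfies*

$$\mathcal R(B)\le C\rho_{\kappa_B}.$$

*For $\delta\in[1/B,1)$, its certificate is $\delta$–valid, and $\hat R\le C\rho_{\kappa_B}/\delta$ with probability at least $1-1/B$.*

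*Proof.* We divide the proof into three steps. The first shows that the estimates are accurate. The second shows that the loop does not end too early. The third analyzes the final plan.

**Step 1.** Call a run *clean* if, in each executed phase $j$, the empirical mean of each $x\in X_j$ is within $\eta f_j(x)$ of $\mu(x)$. At most $B$ such means are computed, each from fresh samples. By Hoeffding's bound, the run is clean with probability at least $1-2(m+1)B^{-3}$. Assume from now on that it is.

We claim that each phase $j$ that is reached satisfies

$$c\Delta_{R_j}\le f_j\le\Delta_{R_j},\tag{3}$$

and that, if it is executed, Lemma 4 applies afterwards with $R=R_j$. For $j=0$, (3) follows from Lemma 2. Given (3), let $x$ be the representative of $y$. By (2),

$$\|\hat\mu(y)-\mu(y)\|\le2\big(\eta f_j(x)+D(x,y)\big)\le10\eta\Delta_{R_j}(y).$$

So Lemma 4 applies, and $\Delta_{R_j}/8\le f_{j+1}\le\Delta_{R_j}/2$. Since $\Delta_{R_{j+1}}\le\Delta_{R_j}\le2\Delta_{R_{j+1}}$, this gives (3) for $j+1$.

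**Step 2.** Fix $R\in[\sqrt B,B]$ and let $R'=R+W(\kappa_B\nu_R)$. We show by induction that every phase $j\ge1$ with $R_j\ge R'$ passes the look–ahead test.

Let $\tilde n=n_0+\dots+n_j$. Let $\tilde n'$ be obtained from $\tilde n$ by moving the mass of each arm to its representative in $\mathcal N_R$. Fix $x\in\mathcal N_R$ and $i\le j$. By (2), the points of $X_i$ moved to $x$ lie within distance $\Delta_R(x)$ of it. By (2) and (3), they have $f_i\ge c\Delta_R(x)$, so they are $c\Delta_R(x)$–separated. By the doubling property there are at most $C$ of them, and each has mass at most $C\ln B/\Delta_R(x)^2$.

There are $O(\ln B)$ phases, so $\tilde n'\le C_2(\ln^2B)\nu_R$ for a constant $C_2$. Define $\kappa_B=(6\Lambda/\lambda)C_2\ln^2B$.

Choose $z\ge\kappa_B\nu_R$ with $\ell(z)+R\le2R'$. Then $\tilde n'\le\frac{\lambda}{6\Lambda}z$. Using (1) and $R'\le B$,

$$|\tilde n|\le\frac\lambda{6\Lambda}\Big(\frac B\lambda+2B\Big)\le\frac B{2\Lambda}.$$

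The plan $z'=z-\tilde n'+\tilde n$ satisfies $z'\ge\tilde n$. By Lemma 2,

$$\|\mu(z')-\mu(z)\|\le\sum_x\tilde n'(x)\Delta_R(x)\le2(m+1)R'.$$

Thus $W(\tilde n)\le(2+2(m+1)L_0)R_j$. Lemma 4 at level $R_{j-1}$ gives $\hat W(\tilde n)\le2(W(\tilde n)+2R_j)\le AR_j$, so the test is passed.

It follows that $\bar R\le2R'$ at the end of the loop. Since $R$ was arbitrary, $\bar R\le2\rho_{\kappa_B}$.

**Step 3.** At the end of the loop, $W(n)\le C\bar R$. If only phase 0 was executed, this holds because $\ell(n)\le\mu^*B$. Otherwise it follows from the last test passed and Lemma 4. Applying Lemma 4 to the final estimate, the chosen plan $z=n+Tq$ has $\ell(z)\le C\bar R$.

Apply Lemma 3 with $p_t=q$ after the loop, so that $z^\tau=n+(\tau-|n|)q$. Let $\xi=|g(\mu_c(z^\tau))-B|$. If $\tau-|n|\ge T$, then $\mu_r(z^\tau)\ge\mu_r(z)\ge\mu^*B-\ell(z)$.

Otherwise, $z^\tau=(1-\theta)z+\theta n$ for some $\theta\in(0,1]$. Assumption 1, the bound $|n|\le B/(2\Lambda)$ and (1) give

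$$B-\xi\le(1-\theta)(B+\ell(z))+\theta B/2 .$$

Hence $\theta B\le2(\xi+\ell(z))$, while $\mu_r(z^\tau)\ge(1-\theta)\mu^*B-\ell(z)$.

In both cases $\ell(z^\tau)\le C(\bar R+\xi)$. By Lemma 3, on clean runs $\mathcal L\le C\bar R+\zeta$, where $\zeta\ge0$ and $\mathbb E\zeta\le C\sqrt B$. On the other runs $\mathcal L\le B/\lambda$. Together with Step 2, this proves the bounds on the regret and on $\hat R$. Since $\bar R\ge\sqrt B$, Markov's inequality shows that the certificate is $\delta$–valid when $C_1$ is large. □

We now show that the same quantity is a lower bound. Consider an instance whose rewards are Bernoulli and, given the arm, independent of the costs. A *perturbation* of it keeps the cost distributions and replaces $\mu_r(y)$ with

$$\mu_r(y)+\big(h-8L_0D(x,y)\big)^+,$$

for some arm $x$ and some $h\in(0,1/8]$.

**Theorem 2.** *Consider such an instance with $\mu_r\in[\frac14,\frac34]$, and let $\delta_0=1/(20(m+1))$. There is a constant $\kappa_*>0$ with the following properties.*

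1. *Let a policy have a certificate that is $\delta_0$–valid on the instance and on its perturbations. If $\mathbb P(\hat R\le R^\circ)\ge1/2$ on the instance, then $R^\circ\ge c\rho_{\kappa_*}-\sqrt B$.*
2. *For every policy, the supremum of the regret over the instance and its perturbations is at least $c\rho_{\kappa_*}-C\sqrt B$.*

*Proof.* Let $z^\tau$ count the actual pulls, and let $G=\{\hat R\le R^\circ\}$. Put $R=R^\circ+C_3\sqrt B$. For a large constant $C_3$, validity, Lemma 3 and Markov's inequality give

$$\mathbb P\big(G,\ \ell(z^\tau)\ge R\big)\le2\delta_0.\tag{4}$$

This holds on the instance and on each perturbation, each with its own loss function. If $R>B$, item 1 holds because $|\nu_B|\le C$, and hence $\rho_1\le CB$. Assume $R\le B$. We will show that $W(\kappa_*\nu_R)\le CR$, which proves item 1.

**Step 1.** We show that each point of the net is likely to be explored. Let $\mathcal N'=\{x\in\mathcal N_R:\Delta_R(x)\le1/16\}$. Fix $x\in\mathcal N'$, write $\Delta=\Delta_R(x)$, and let $\mathcal B_x$ be the ball with center $x$ and radius $\epsilon_0\Delta$. These balls are disjoint for distinct $x$.

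Use the perturbation at $x$ with $h=2\Delta$, which is supported in $\mathcal B_x$, and mark its quantities with primes. Choose a plan $z^x$ such that $k=z^x(x)$ satisfies $\ell(z^x)+R\le\frac32\Delta k$. Then

$$\max F'\ge F(z^x)+2\Delta k\ge\mu^*B+R+\Delta k/2.$$

A plan $z$ with $z(\mathcal B_x)\le k/4$ has $F'(z)\le\mu^*B+\Delta k/2$, and thus $\ell'(z)\ge R$. By Lemma 2, $k\Delta^2\ge\frac23R\Delta\ge\frac23\lambda$.

Set $\kappa_0=\min\{\lambda/6,\ \delta_0^2/20\}$ and

$$E_x=G\cap\{z^\tau(\mathcal B_x)<\kappa_0/\Delta^2\}.$$

Since $\kappa_0/\Delta^2\le k/4$, (4) gives $\mathbb P'(E_x)\le2\delta_0$.

Truncate the history at $\tau$, or at the selection of the arm that brings the number of pulls in $\mathcal B_x$ to at least $\kappa_0/\Delta^2$, whichever comes first. The truncated history determines $E_x$. It contains fewer than $\kappa_0/\Delta^2$ rewards from $\mathcal B_x$, each contributing at most $40\Delta^2$ to the Kullback–Leibler divergence. By Pinsker's inequality,

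$$\mathbb P(E_x)\le2\delta_0+\sqrt{20\kappa_0}\le3\delta_0.$$

**Step 2.** Waste is not additive, so we need a single run that explores enough of the net. A union bound over $\mathcal N'$ would be too weak, and we use weights instead, as in $\ell_1$ subspace sampling [7].

Let $v_x=\Delta_R(x)^{-2}\mu(x)\in\mathbb R^{m+1}$. The functions $x\mapsto\langle u,v_x\rangle$ on $\mathcal N'$, with the $\ell_1$ norm, form a space of dimension at most $m+1$. By Auerbach's lemma, it has a basis of unit vectors $\varphi_i$ whose coordinate functionals have norm one. The weights $\sigma_x=\sum_i|\varphi_i(x)|$ then satisfy

$$\sum_x\sigma_x\le m+1,\qquad|\langle u,v_x\rangle|\le\sigma_x\sum_{y\in\mathcal N'}|\langle u,v_y\rangle|\quad\text{for all }u.$$

By Step 1 and Markov's inequality, the total weight of the points $x$ for which $E_x$ occurs exceeds $1/2$ with probability at most $6(m+1)\delta_0=0.3$. Recall (4) and $\mathbb P(G)\ge1/2$. It follows that some realization $z$ of $z^\tau$ has the following properties:

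- $\ell(z)<R$;
- $z(\mathcal B_x)\ge\kappa_0\Delta_R(x)^{-2}$ for all $x$ in a set $U\subseteq\mathcal N'$;
- $\mathcal N'\setminus U$ has weight at most $1/2$.

**Step 3.** For each $x\in U$, move the mass of $z$ in $\mathcal B_x$ to $x$, obtaining a plan $z_1$. On $\mathcal B_x$ the gap is at least $\frac34\Delta_R(x)$, so item 3 of Lemma 2 gives $\ell(z_1)\le CR$.

For every $u$, with unlabelled sums taken over $\mathcal N'$,

$$\sum_{x\in U}\langle u,v_x\rangle^+\ge\frac12\sum_x\langle u,v_x\rangle+\frac12\sum_x|\langle u,v_x\rangle|-\sum_{x\in\mathcal N'\setminus U}|\langle u,v_x\rangle|\ge\frac12\sum_x\langle u,v_x\rangle.$$

The left–hand side is the support function of the convex set $\sum_{x\in U}[0,1]v_x$. Hence there are $t_x\in[0,1]$ with $\sum_{x\in U}t_xv_x=\frac12\sum_{x\in\mathcal N'}v_x$.

Remove from $z_1$ a mass $\kappa_0t_x\Delta_R(x)^{-2}$ at each $x\in U$, and add a mass $\frac{\kappa_0}2\Delta_R(x)^{-2}$ at each $x\in\mathcal N'$. This leaves $\mu(z_1)$, and thus the loss, unchanged. Finally, $\mathcal N_R\setminus\mathcal N'$ is $c$–separated, so $\nu_R$ gives it mass at most $C$. Adding this mass changes the loss by at most $C$. We conclude that $W(\kappa_*\nu_R)\le CR$ with $\kappa_*=\kappa_0/2$.

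For item 2, let $\mathcal R_{\max}$ be the supremum in question. Lemma 3 and $\ell\ge0$ give $\mathbb E\mathcal L^+\le\mathcal R_{\max}+C\sqrt B$ on all these instances. The constant certificate $(\mathcal R_{\max}+C\sqrt B)/\delta_0$ is therefore $\delta_0$–valid, and item 1 applies. □

The perturbations are $(1+8L_0)$–Lipschitz. If L–Zoom is run with $D$ multiplied by this factor, its certificate is valid on all of them. Theorem 1 still holds on the original instance with the same $\nu_R$, since the nets $X_j$ only become finer by a constant factor. Thus L–Zoom itself belongs to the class of policies considered in Theorem 2.

### 3.3 Worst–case analysis

We now separate the contribution of the arms from that of the stopping rule. Let $h(y)$ be the distance from $y$ to the compact set $\mathcal K_0$. For $y\in\Gamma$, radial projection and Assumption 1 give

$$h(y)\le(g(y)-B)^+\le\Lambda\operatorname{dist}(y,\mathcal K)\le\Lambda h(y).\tag{5}$$

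**Definition 3.** *For $s\in(0,\frac12]$, the* modulus of non–convexity *of the stopping rule is*

$$\omega(s)=\max_{a,b\in\mathcal K_0}\ \min_{s\le u\le1/2}h\big((1-u)a+ub\big).$$

*For $d\ge0$, let $\Phi_d(B)=\inf_{0<s\le1/2}\{B(sB)^{-\frac1{d+2}}+\omega(s)\}$.*

Thus $\omega(s)$ is the price of committing mostly to $a$ after having carried out a fraction $s$ of $b$. It is nondecreasing and at most $sB$, and it vanishes when $\mathcal K_0$ is convex. Although it involves only two points, it controls larger mixtures as well. The proof uses an iteration in the spirit of approximate convexity [9].

**Lemma 5.** *Let $a,b_1,\dots,b_k\in\mathcal K_0$, and let $v_1,\dots,v_k>0$ have sum at most $1/2$. There are $w_i\in[sv_i/2,\,v_i]$ such that*

$$h\Big(\big(1-\textstyle\sum_iw_i\big)a+\sum_iw_ib_i\Big)\le2k\,\omega(s).$$

*Proof.* First consider $a,b\in\mathcal K_0$ and $v\in(0,1)$. Start from $y=b$. Apply Definition 3 to $a$ and to a point of $\mathcal K_0$ nearest to $y$. This gives $u\in[s,\frac12]$ with $h((1-u)a+uy)\le\omega(s)+h(y)/2$. Replace $y$ with $(1-u)a+uy$ and repeat. All iterates satisfy $h\le2\omega(s)$. At each step the weight of $b$ is multiplied by a number in $[s,\frac12]$, so some iterate gives $b$ a weight in $[sv,v]$.

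Now let $y_0=a$. Apply this fact to $b_i$ and to a point of $\mathcal K_0$ nearest to $y_{i-1}$. We obtain $y_i=(1-u_i)y_{i-1}+u_ib_i$ with $u_i\in[sv_i,v_i]$ and $h(y_i)\le h(y_{i-1})+2\omega(s)$. The weight of $b_i$ in $y_k$ is $u_i\prod_{j>i}(1-u_j)\in[u_i/2,u_i]$. □

**Lemma 6.** *Let $\Sigma(R)=\sum_{x\in\mathcal N_R}1/\Delta_R(x)$. If $8\kappa\Sigma(R)/R\le s\le1/2$, then $W(\kappa\nu_R)\le C(R+\omega(s))$.*

*Proof.* For each $x\in\mathcal N_R$, choose a plan $z^x$ whose loss $\ell_x$ satisfies $\ell_x+R\le2\Delta_R(x)z^x(x)$. Let $\alpha_x=\kappa/(\Delta_R(x)^2z^x(x))$. Then

$$\bar z:=\sum_x\alpha_xz^x\ge\kappa\nu_R,\qquad\sum_x\alpha_x(\ell_x+R)\le2\kappa\Sigma(R)\le sR/4.$$

By Carathéodory's theorem for cones, there are coefficients $\alpha'_x\ge0$, at most $m+3$ of them nonzero, that give the same value to $\sum_x\alpha_x(1,\ell_x,\mu(z^x))$. Let $v_x=2\alpha'_x/s$. Then $\sum_xv_x\le1/2$ and $\sum_xv_x\ell_x\le R/2$.

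Let $z^*$ be a plan with loss 0 and charge $B$. Let $b_x\in\mathcal K_0$ be nearest to $\mu_c(z^x)$; by (1) and (5), it is at distance at most $\ell_x$. Lemma 5, with $a=\mu_c(z^*)$, provides $w_x\in[\alpha'_x,v_x]$, where $w_x=0$ if $\alpha'_x=0$. Define

$$z=\bar z+\sum_x(w_x-\alpha'_x)z^x+\Big(1-\sum_xw_x\Big)z^*\ \ge\ \kappa\nu_R .$$

We have $\mu(z)=\sum_xw_x\mu(z^x)+(1-\sum_xw_x)\mu(z^*)$. Hence $\mu_r(z)\ge\mu^*B-R/2$ and $h(\mu_c(z))\le R/2+2(m+3)\omega(s)$. The claim follows from (5). □

An instance has *zooming dimension at most $d$, with multiplier $C_z$*, if for all $R$ and $\epsilon$ at most $C_z\epsilon^{-d}$ points of $\mathcal N_R$ have $\Delta_R\in[\epsilon,2\epsilon)$.

**Theorem 3.** *On such an instance, the regret of L–Zoom satisfies*

$$\mathcal R(B)\le\tilde C\,(\ln B)^{\frac2{d+2}}\,\Phi_d(B),$$

*where the constant $\tilde C$ may also depend on $d$ and $C_z$.*

*Proof.* Summing over $\epsilon=2^i\lambda R/B$, $i\ge0$, gives $\Sigma(R)\le2C_z(B/(\lambda R))^{d+1}$. Given $s$, take $R=C'B(\kappa_B/(sB))^{1/(d+2)}$, with $C'$ large in terms of $d$, $C_z$ and $\lambda$. Then $R\ge\sqrt B$. If $R>B$, the regret is at most $CB\le CR$. Otherwise $8\kappa_B\Sigma(R)/R\le s$, and Theorem 1 and Lemma 6 give $\mathcal R(B)\le C(R+\omega(s))$. Take the infimum over $s$. □

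We call $\mathcal A$ *$d$–dimensional* if, for all $\epsilon\in(0,1]$, its largest $\epsilon$–separated subset has between $c\epsilon^{-d}$ and $C\epsilon^{-d}$ points. Examples are finite sets, with $d=0$, and $[0,1]^d$ with a multiple of the maximum norm. On such a space every instance has zooming dimension at most $d$, with a constant multiplier.

**Theorem 4.** *Let $\mathcal A$ be $d$–dimensional, with diameter at least 2. For every stopping region satisfying Assumption 1,*

$$c\,\Phi_d(B)\ \le\ \inf_{\text{policies}}\ \sup_{\text{instances}}\ \mathcal R(B)\ \le\ C(\ln B)^{\frac2{d+2}}\,\Phi_d(B).$$

*The lower bound holds even for a deterministic cost function known to the learner.*

*Proof.* The upper bound is Theorem 3. For the lower bound, let $e(s)=B(sB)^{-1/(d+2)}$ and $s_0=1/(8\Lambda)$. Fix $s\le s_0$ with $\omega:=\omega(s)>0$. The first step finds two incompatible cost vectors, the second builds instances from them, and the third concludes.

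**Step 1.** Take $a,b$ attaining $\omega(s)$, and let $G(u)=g((1-u)a+ub)$. By (5), $G\ge B+\omega$ on $[s,\frac12]$. Since $B<G(\frac12)\le B/2+\Lambda\|b\|/2$, we have $\|b\|\ge B/\Lambda$, and likewise $\|a\|\ge B/\Lambda$.

The lower convex envelope of $G$ is at most $B$. It is therefore affine on an interval $[u_0,u_1]$ with $u_0<s$ and $u_1>\frac12$, at whose endpoints it equals $G$. Replace $a,b$ with the points of the segment having parameters $u_0,u_1$. Each new point dominates half of the old one, so now $g(a),g(b)\in[B/(2\Lambda),B]$.

Under this reparametrization, the image of $[s,\frac12]$ contains $[2s,\frac14]$. By homogeneity, for $\alpha,\beta\ge0$ not both zero,

$$g(\alpha a+\beta b)\ge\alpha g(a)+\beta g(b)+(\alpha+\beta)\,\omega\cdot I\Big\{2s\le\frac\beta{\alpha+\beta}\le\frac14\Big\}.\tag{6}$$

Write $a=T_a\mathbf c_a$ and $b=T_b\mathbf c_b$, with $\mathbf c_a,\mathbf c_b\in\mathcal C$. Then $T_b\le B/\lambda$.

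**Step 2.** Let $\epsilon_1=\min\{1,e(s)/B\}$ and $\epsilon=c_0\epsilon_1$, for a small constant $c_0\le1/16$. Take a largest $\epsilon_1$–separated set, and two arms at distance at least 2. One of these two arms, say $o$, is at distance at least 1 from at least half of the set. We obtain separated arms $\bar x_1,\dots,\bar x_N$ with $D(\bar x_j,o)\ge1$ and $N\ge c\epsilon_1^{-d}\ge c\,sB\epsilon_1^2$.

Let $\chi(x)=\min\{1,D(x,o)\}$ and $\gamma=1/(2\Lambda)$. Let $\psi_0=0$ and $\psi_j(x)=(2\epsilon-D(x,\bar x_j)/2)^+$ for $j\ge1$; these functions have disjoint supports. For $j=0,\dots,N$, instance $j$ has deterministic costs $(1-\chi)\mathbf c_a+\chi\mathbf c_b$ and Bernoulli rewards with mean

$$\gamma\big[(1-\chi)g(\mathbf c_a)+\chi\,(1-\epsilon+\psi_j)\,g(\mathbf c_b)\big].$$

These means are 1–Lipschitz and lie in $[c,\frac34]$. Always pulling $o$ shows that $\mathrm{OPT}\ge\gamma B-1$ in instance 0. Always pulling $\bar x_j$ shows that $\mathrm{OPT}\ge(1+\epsilon)\gamma B-1$ in instance $j\ge1$.

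The total cost before round $\tau$ is $\alpha a+\beta b$, where $\alpha=\sum_{t<\tau}(1-\chi(x_t))/T_a$ and $\beta=\sum_{t<\tau}\chi(x_t)/T_b$. By (6), $\alpha g(a)+\beta g(b)\le B$, and so $\alpha+\beta\le2\Lambda$. Let $E=\{\beta\ge4\Lambda s\}$.

In instance 0, the regret plus one is at least the expectation of the nonnegative variable

$$\gamma\big[B-\alpha g(a)-(1-\epsilon)\beta g(b)\big].$$

On $E$ we have $\beta/(\alpha+\beta)\ge2s$, and there are three cases.

- If $\alpha+\beta<\frac12$, the variable is at least $\gamma B/2$.
- If $\alpha+\beta\ge\frac12$ and $\beta/(\alpha+\beta)\le\frac14$, it is at least $\gamma\omega/2$, by (6).
- Otherwise $\beta\ge\frac18$, and it is at least $\gamma\epsilon\beta g(b)\ge c\epsilon B$.

In instance $j\ge1$, the regret plus one is at least the expectation of $\gamma\epsilon(B-\beta g(b))\ge0$. Outside $E$, this is at least $\gamma\epsilon B/2$.

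Truncate the history at $\tau$, or at the selection of the arm that brings $\sum_t\chi(x_t)$ to at least $4\Lambda sT_b$, whichever comes first. As costs are deterministic, the truncated history determines $E$. A pull of $x$ contributes at most $C\epsilon^2\chi(x)I\{\psi_j(x)>0\}$ to the divergence of instance 0 from instance $j$. The $N$ divergences thus sum to at most $C\epsilon^2sB$, and one of them is at most $Cc_0^2\le1/8$. By Pinsker's inequality, for this $j$ either $\mathbb P_0(E)\ge\frac14$ or $\mathbb P_j(E)\le\frac12$. Since $\omega\le B$, the minimax regret is at least

$$c\min\{e(s),\omega(s)\}-1.\tag{7}$$

**Step 3.** Repeat Step 2 with $s=s_0$ and any $a=b\in\Gamma$ of charge $B$, omitting the last term of (6). Now $E=\{\beta\ge\frac12\}$, on which the variable of instance 0 is at least $\gamma\epsilon B/2$. The minimax regret is therefore also at least $c\,e(s_0)-1$.

Let $k\ge0$ be the least integer such that $s_k=2^{-k}s_0$ satisfies $\omega(s_k)\le e(s_k)$. Then $\Phi_d(B)\le2e(s_k)$. If $k=0$, use the bound just proved. If $k\ge1$, use (7) at $s_{k-1}$, where $\omega(s_{k-1})>e(s_{k-1})\ge e(s_k)/\sqrt2$. In both cases the minimax regret is at least $c\Phi_d(B)-1$. Since $\Phi_d(B)\ge\sqrt B$, this concludes the proof. □

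## 4 Analysis of specific stopping rules

In this section, we evaluate the bounds on some concrete rules. We write $\asymp$ for equality up to constant factors, and $Q_d=B^{\frac{d+1}{d+2}}$.

**Convex rules** If $\mathcal K_0$ is convex, then $\Phi_d\asymp Q_d$. For a single cost and $\mathcal K=[0,B]$, Definition 1 gives

$$\Delta_R(x)\asymp\mu^*-\frac{\mu_r(x)}{\mu_c(x)}+\frac RB .$$

Our zooming dimension is then at most the near–optimality dimension [5] of the reward–to–cost ratio. Theorem 3 has the form of the bound in [15], with the logarithmic factor squared.

For convex rules, $\rho_\kappa\le C\kappa\rho_{\kappa_*}$ for all $\kappa\ge1$. Hence Theorems 1 and 2 match up to a factor $O(\ln^2B)$ and the additive term $\sqrt B$. To see this, let $R'=R+W(\kappa_*\nu_R)$. Item 3 of Lemma 2 gives $\Sigma(R)\le CR'$. The counting argument in Step 2 of Theorem 1 gives $\Sigma(R'')\le C\Sigma(R)$ for $R''\ge R$. Now apply Lemma 6 with $s=\frac12$ at level $R''=C'\kappa R'$, for a large constant $C'$. If $R''>B$, use instead $\rho_\kappa\le C(B+\kappa)$.

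**Volume discounts** Consider two arms at distance 2, with costs $(1,0)$ and $(0,1)$ and Bernoulli rewards of mean $\frac12$. Let $\mathcal C$ be the segment joining the two costs. For a fixed $\alpha\ge1$, let

$$g(y)=(y_1+y_2)\Big(1+\tfrac12\big(u(1-u)\big)^\alpha\Big),\qquad u=\frac{y_2}{y_1+y_2}.$$

Concentrating on one resource earns a discount. This charge is monotone and satisfies Assumption 1 with $\Lambda=3$.

Each arm is optimal on its own, so $\Delta_R\asymp R/B$ for both. Writing $g$ for the charge of $z$, we have

$$\ell(z)=\tfrac12(B-g)+4(g-B)^++\tfrac12(g-|z|).$$

It follows that $k\le B/10$ pulls of each arm have waste $\asymp B(k/B)^\alpha$, with constants depending on $\alpha$. Since $\kappa\nu_R$ corresponds to $k\asymp\kappa B^2/R^2$, for constant or polylogarithmic $\kappa$ we get

$$\rho_\kappa\asymp\kappa^{\frac\alpha{2\alpha+1}}B^{\frac{\alpha+1}{2\alpha+1}}.$$

Theorems 1 and 2 again match up to logarithmic factors. Thus every exponent in $(\frac12,\frac23]$ is the optimal certified rate of some fixed instance under some fixed charge function.

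**Resources sold in lots** Let $\mathcal C=[\frac12,1]^2$. Two resources are sold in lots of size $S\le cB$, at unit prices 1 and $\phi$:

$$\mathcal K=\{y:S\lceil y_1/S\rceil+\phi S\lceil y_2/S\rceil\le B\}.$$

Lemma 1 applies for both values of $\phi$ considered below.

**Proposition 1.** *Let $s\le\frac14$. If $\phi=1$, then $\omega(s)\asymp sS$. If $\phi=\sqrt2$, then $\omega(s)\asymp\min\{sB,S\sqrt s\}$.*

*Proof.* Measure lengths in lots, and let $M=B/S$. We use two standard properties of the badly approximable numbers $\sqrt2$ and $1/\sqrt2$. Their $k$–th multiples are at distance at least $c/k$ from the integers, and any $k$ consecutive multiples are $(C/k)$–dense modulo 1.

*Upper bounds.* By (5), it suffices to bound distances to $\mathcal K$. We may then round $a,b$ up to lattice points of $\mathcal K$. Let $k=\|a-b\|\le M$. The choice $u=s$ gives distance at most $sk$.

If $k\ge8$, one coordinate takes at least $k/8$ consecutive integer values as $u$ ranges over $[\frac14,\frac12]$. For $\phi=1$, the corresponding points belong to $\mathcal K$, so $\omega(s)\le Cs$. For $\phi=\sqrt2$, the density property places one of them within $C/k$ of $\mathcal K$. In that case the distance is at most $C\min\{sk,1/k\}\le C\min\{sM,\sqrt s\}$.

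*Lower bounds.* For $\phi=1$, take adjacent corners $a=(i,l)$ and $b=(i+1,l-1)$ in $\Gamma$, with $i+l=\lfloor M\rfloor$. The point with parameter $u\le\frac12$ is at distance at least $u$ from $\mathcal K$.

For $\phi=\sqrt2$, call $M-y_1-\sqrt2y_2$ the *slack* of $y$. Consider the corners $P_l=(\lfloor M-\sqrt2l\rfloor,l)$ for $k$ consecutive values of $l$, where $2\le k\le cM$, chosen so that all of them lie in $\Gamma$. Let $a$ and $b$ be those with the smallest and second smallest slack. By density, both slacks are at most $C/k$. By bad approximability, they differ by at least $c/k$, and $|a_2-b_2|\ge ck$.

Let $y=(1-u)a+ub$ with $u\in[s,\frac12]$, and suppose that $y'\in\mathcal K$ is at distance less than $s|a_2-b_2|$ from $y$. Then $y'_2$ lies strictly between $a_2$ and $b_2$, so $y'\le P_l$ for one of the $k$ corners.

- If $P_l\ne a$, the slack of $y'$ exceeds that of $y$ by at least $c/k$.
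- If $P_l=a$, then $b_2<a_2$, and $y_1-y'_1\ge s(b_1-a_1)\ge c\,sk$.

Hence $\omega(s)\ge c\min\{sk,1/k\}$. Take $k\asymp\min\{s^{-1/2},M\}$. □

Restricting the infimum in $\Phi_d$ to $s\le\frac14$ changes it by at most a constant factor. Table 1 reports the resulting rates.

**Table 1.** Minimax regret, up to logarithmic factors, over a $d$–dimensional arm space of diameter at least 2.

| Stopping rule | $\Phi_d(B)$, up to constants | $d=0$, $S=B^{3/4}$ |
|---|---|---|
| Convex | $Q_d$ | $B^{1/2}$ |
| Lots, $\phi=1$ | $Q_d+Q_d^{\frac{d+2}{d+3}}S^{\frac1{d+3}}$ | $B^{7/12}$ |
| Lots, $\phi=\sqrt2$ | $Q_d+\min\big\{B^{\frac{d+2}{d+3}},\,Q_d^{\frac{d+2}{d+4}}S^{\frac2{d+4}}\big\}$ | $B^{5/8}$ |

Both regions lie at distance $\asymp S$ from their convex hulls, yet their regret exponents differ. The distance to the convex hull therefore does not determine the regret, which here depends on the arithmetic of the prices.

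## 5 Conclusions and future works

In this paper, we study the BCAB problem with vector costs under an arbitrary monotone stopping rule satisfying Assumption 1. The waste of the required exploration takes the place of the usual sum of gaps, both in the guarantee of L–Zoom and in the lower bound for each instance. In the worst case, the stopping rule affects the regret, up to a logarithmic factor, only through its modulus of non–convexity.

Some questions remain open. Theorems 1 and 2 use intensities that differ by a factor $O(\ln^2B)$. We have shown that this costs only logarithmic factors in the loss for convex rules and in our volume discount example, but we do not claim it for every instance of a non–convex rule. Our constants depend on $m$, $\lambda$ and $\Lambda$, and we have not optimized them. Finally, it would be useful to identify families of tariffs for which the look–ahead test can be computed efficiently.
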